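\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{v^{total}}

\begin{document}
\title{Multi-defender Security Games with Tropically Convex Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In security games with several self-interested defenders, scheduling constraints can destroy equilibrium. Song, Ling and Fang showed this, and restored existence for two defenders by letting each drop any part of a schedule. In their model, where coverage is additive and defenders care only about which target is attacked, we determine which schedules guarantee equilibrium. The answer is \textit{tropical convexity}: up to adding constants, a defender's attainable coverage vectors must be closed under the coordinatewise minimum. If every defender has this property, a Nash-Stackelberg equilibrium exists for any number of defenders and all preferences. If a convex attainable set lacks it, then for some preferences there is no equilibrium against a single opponent who has one freely divisible resource and a suitable fixed background coverage. We also classify the complexity of finding an equilibrium within this domain. For two defenders whose attainable sets are given by linear inequalities, the problem is polynomial-time equivalent to solving simple stochastic games. For three defenders it is PPAD-complete, even when each defender's schedules partition the targets into sets of size at most three.
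\end{abstract}

\section{Introduction}
In a Stackelberg Security Game, a defender commits to a coverage of targets, and an attacker observes it before choosing where to strike \cite{tambe}. Applications often have two further features. Resources are deployed in \textit{schedules}, such as patrol routes, which protect several targets at once. They also belong to \textit{multiple defenders}, who disagree about which targets matter most.

Without schedules, multi-defender games have an equilibrium \cite{gan18,gan22}. Song, Ling and Fang \cite{song} found that with schedules they may not. They proved existence for two defenders when every subset of a schedule is also a schedule (SSAS), and for more defenders when the schedules are in addition monotone in their owner's preferences. But SSAS is often unavailable. A checkpoint protects its surroundings whether or not its owner wishes it to, and an agency may be obliged to serve a whole district evenly. This leaves a basic question: \textit{which schedules guarantee an equilibrium, and how hard is it then to find one?}

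We answer it in the model of \cite{song}, with additive coverage and coverage independent payoffs. An equilibrium exists, for any number of defenders and all preferences, if every defender's attainable set is \textit{tropically convex} (Theorem~\ref{thm:exist}). This condition allows rigid districts, unavoidable spillover and minimum service levels, as well as SSAS. For convex attainable sets it cannot be weakened: every set that violates it appears in a two-defender game without equilibrium, in which the other defender has just one freely divisible resource and a fixed background coverage (Theorem~\ref{thm:converse}). The same boundary holds against a logit attacker of high enough precision, so it is not caused by a tie-breaking convention (Theorem~\ref{thm:logit}).

Within this domain, the complexity depends on the number of defenders. With two defenders described by linear inequalities, finding an equilibrium is polynomial-time equivalent to solving Condon's simple stochastic games (Theorem~\ref{thm:two}). With three it is PPAD-complete, even if each defender just divides the targets into districts of size at most three (Theorem~\ref{thm:three}).

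\section{Background and Related Work}
Consider a city served by several agencies. Each has drawn its own districts and decides how to divide its officers among them. Officers protect all of their district, including sites toward which their agency would prefer to divert an attack. The agencies' boundaries cross, so each gives the others both unwanted help and unwanted competition. This game violates SSAS. Our results show that it always has an equilibrium, and that finding one is PPAD-hard with three agencies.

The closest work is \cite{song}, whose model we adopt. Its solution concept comes from Gan et al.\ \cite{gan18,gan22}, who treat games without schedules but allow coverage dependent payoffs. Mutzari et al.\ study coalitions \cite{mutzari21} and noisy attackers \cite{mutzari22}, also without schedules. Lou et al.\ \cite{lou} exhibit non-existence in a different multi-defender model. SSAS comes from the single-defender literature \cite{korzhyk}. We know of no earlier necessary and sufficient condition on schedules. Our characterization has the form of the maximal domain theorem of Gul and Stacchetti \cite{gul} for gross substitutes.

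We use several ideas from tropical convexity \cite{develin}. The projection in Lemma~\ref{lem:least} is standard \cite{cohen}, and the normal form in Lemma~\ref{lem:normal} is essentially that of \cite{cottle,bodirsky}. Briec and Horvath \cite{briec} prove Nash-type theorems on max-plus convex sets for continuous payoffs; payoffs here are discontinuous. Tropical \textit{feasibility} problems are known to be tied to deterministic and stochastic mean-payoff games \cite{akian,bodirsky,skomra}, and Theorem~\ref{thm:two} draws on that connection. A different tropical analogue of Nash equilibrium is computable in polynomial time \cite{meunier}. Our PPAD-hardness proof starts from \textsc{Pure-Circuit} \cite{pure} and uses gates like those arising in directed public goods games \cite{peng}.

\section{Nash-Stackelberg Equilibrium with General Schedules}
There are $n$ defenders, $T$ targets and one attacker. Defender $i$ commits to a coverage vector $v^i$ from a nonempty compact \textit{attainable set} $V^i\subset\R^T_+$. A schedule is a vector in $\R^T_+$. Under \textit{clearance}, $V^i$ is the convex hull of the schedules of defender $i$. Under SSAS, it also contains every nonnegative vector lying below a point of that hull.

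Write $\mathbf v=(v^1,\dots,v^n)$, $\vt=\sum_i v^i$ and $v^{-i}=\vt-v^i$. The attacker picks a target in $B(\vt)$, where $B(y)$ is the set of coordinates at which $y$ is smallest. Defender $i$ has a strict order $\succ_i$ on the targets, and $j\succ_i k$ means that it would rather see $j$ attacked than $k$. Let $\pi_i(j)\in[T]$ be the rank of $j$ in this order, starting from $1$ for the most preferred. We regard $\pi_i$ as a vector.

\begin{definition}[Nash-Stackelberg Equilibrium (NSE) \cite{song}]
A profile $(\mathbf v,t)$ is an NSE if (i) $t\in B(\vt)$, and (ii) no defender $i$ has a deviation $x\in V^i$ such that $j\succ_i t$ for every $j\in B(x+v^{-i})$.
\end{definition}

Condition (ii) says that for every $i$ the \textit{margin}
\[
m_i(\mathbf v,t)=\max_{x\in V^i}\Big[\min_{k\preceq_i t}(x+v^{-i})(k)-\min_{j\succ_i t}(x+v^{-i})(j)\Big]
\]
is at most $0$. The margin is $-\infty$ if $\pi_i(t)=1$.

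\begin{definition}[$\eta$-NSE]
A profile $(\mathbf v,t)$ is an $\eta$-NSE if $\vt(t)\le\vt(j)+\eta$ for all $j$, and $m_i(\mathbf v,t)\le\eta$ for all $i$.
\end{definition}

Let $\one$ be the all-ones vector, let $x\wedge y$ be the coordinatewise minimum, and let $\osc(x)=\max_jx(j)-\min_jx(j)$. We write $x\equiv y$ if $x-y\in\R\one$. Adding a multiple of $\one$ to a coverage vector changes neither best responses nor margins. We may therefore let defender $i$ play any vector of the closed set $W^i=V^i+\R\one$.

\begin{remark}
As in \cite{song}, coverage is additive and a defender's payoff depends only on the attacked target. All our results use both assumptions.
\end{remark}

\section{Analysis and Algorithms}
The counterexample of \cite{song} already points to the right condition.

\begin{example}\label{ex:song}
Four targets form a $2\times2$ grid. Under clearance, defender $1$ divides its resource between the two rows and defender $2$ between the two columns. With the opposed preferences of \cite{song}, this game has an NSE. To remove it, Song et al.\ perturb the schedules. Those of defender $1$ change from $(1,1,0,0)$ and $(0,0,1,1)$ to $(0.999,1,0.1,0)$ and $(0,0.1,1,0.999)$.
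\end{example}

The perturbation destroys the following property.

\begin{assumption}[Tropical Convexity]
An attainable set $V$ is tropically convex if $W=V+\R\one$ satisfies $w\wedge w'\in W$ for all $w,w'\in W$.
\end{assumption}

Call a set $D\subset\R^T_+$ \textit{down-closed} if $0\le v\le v'\in D$ implies $v\in D$. Call a defender \textit{basic} if its attainable set is $\{b+\kappa p: p\text{ a probability vector}\}$ for some $b\in\R^T_+$ and $\kappa>0$. Such a defender supplies a fixed background coverage $b$ and divides one resource freely among single targets.

\begin{proposition}\label{prop:examples}
The following attainable sets are tropically convex.
\begin{enumerate}
\item[(i)] A down-closed set, intersected with any number of constraints of the form $v(k)\ge a\cdot v-\beta$, where $a\ge0$, $a\cdot\one\le1$ and $\beta\in\R$.
\item[(ii)] The convex hull of the indicator vectors of a partition of the targets.
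\item[(iii)] Translates and positive multiples of tropically convex sets. These include the sets of basic defenders.
\end{enumerate}
Moreover, under clearance:
\begin{enumerate}
\item[(iv)] Two schedules give a tropically convex set if and only if their difference takes at most two values.
\item[(v)] Two or more distinct $0/1$ schedules of equal size give a tropically convex set if and only if they partition the targets.
\end{enumerate}
\end{proposition}

Part (i) covers SSAS, as well as spillover ($v(k)\ge\frac12v(j)$), precedence ($v(k)\ge v(j)$), equity ($|v(j)-v(k)|\le\beta$) and minimum service levels. Part (iv) explains Example~\ref{ex:song}: the difference of the schedules takes two values before the perturbation and four after it. Except for Theorem~\ref{thm:exist}, the results of this section are proved in the appendix.

\subsection{Existence of NSE Assuming Tropical Convexity}
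A tropically convex defender has one way of meeting a coverage requirement that minimizes the surplus on all targets simultaneously.

\begin{lemma}\label{lem:least}
If $V^i$ is tropically convex, then for each $d\in\R^T$ the set $\{w\in W^i:w\ge d\}$ has a least element $P_i(d)$. Moreover,
\[
\|P_i(d)-P_i(d')\|_\infty\le\|d-d'\|_\infty,\qquad \osc\big(P_i(d)-P_i(d')\big)\le\osc(d-d').
\]
\end{lemma}

Best responses are discontinuous, so we replace them by a continuous rule. Fix a small $\delta>0$. Defender $i$ plays the least vector that lifts total coverage to at least $\delta\pi_i$. This requirement is almost flat, but slightly higher on the targets that $i$ most wants to protect. The next lemma shows that the slope is enough to encode its preferences.

\begin{lemma}\label{lem:tilt}
Let every $V^i$ be tropically convex, and let $\mathbf v$ satisfy
\begin{equation}\label{eq:fixed}
\osc\big(v^i-P_i(\delta\pi_i-v^{-i})\big)<\delta\qquad\text{for all }i\in[n].
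\end{equation}
Then $(\mathbf v,t)$ is a $T\delta$-NSE for every $t\in B(\vt)$.
\end{lemma}

\begin{theorem}\label{thm:exist}
If every $V^i$ is tropically convex, then an NSE exists, for any number of defenders and any preferences.
\end{theorem}
\begin{proof}
Choose $R$ with $V^i\subset[0,R]^T$ for all $i$. For $\mathbf x\in([0,R]^T)^n$, let $F_i(\mathbf x)$ be the vector with smallest entry $0$ such that
\begin{equation}\label{eq:brouwer}
F_i(\mathbf x)\equiv P_i(\delta\pi_i-x^{-i}).
\end{equation}
Every $w\in W^i$ has $\osc(w)\le R$. So $F=(F_1,\dots,F_n)$ maps the cube to itself, and it is continuous by Lemma~\ref{lem:least}. Brouwer's theorem gives a fixed point $\mathbf x$. Since $x^i\in W^i$, we can pick $v^i\in V^i$ with $v^i\equiv x^i$. The left side of \eqref{eq:fixed} is then $0$, so Lemma~\ref{lem:tilt} gives a $T\delta$-NSE. Let $\delta\to0$ along a sequence on which $t$ is constant and $\mathbf v$ converges. Margins are continuous in $\mathbf v$, so the limit is an NSE.\qed
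\end{proof}

\subsection{Necessity of Tropical Convexity}
Theorem~\ref{thm:exist} does not need ordinary convexity. When attainable sets are convex, as under clearance and SSAS, it has a converse. Without tropical convexity, protecting some targets forces a surplus onto one of several others, and the defender must choose which. An opponent can exploit any such choice.

\begin{theorem}\label{thm:converse}
Let $V^1$ be convex but not tropically convex. Then there are a basic defender $2$ on the same targets and opposite orders $\succ_1,\succ_2$ such that the two-defender game has no NSE.
\end{theorem}

Say that a family of attainable sets \textit{guarantees equilibrium} if every game whose attainable sets belong to it has an NSE. Theorems~\ref{thm:exist} and~\ref{thm:converse} give our characterization.

\begin{corollary}
A family of convex attainable sets that includes those of all basic defenders guarantees equilibrium if and only if all its members are tropically convex.
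\end{corollary}

Individual games outside this domain may still have an NSE. But by Proposition~\ref{prop:examples}(v), patrols on the layered networks of \cite{song} lose the guarantee under clearance as soon as two distinct routes share a target.

The pessimistic tie-breaking in the NSE concept has been criticized \cite{mutzari22}, so we also consider a model without it. A \textit{logit attacker} with precision $\lambda>0$ attacks $j$ with probability proportional to $\exp(-\lambda\vt(j))$. Defender $i$ has a payoff vector $u^i\in\R^T$ and maximizes its expected payoff.

\begin{theorem}\label{thm:logit}
Let the attainable sets be convex and the attacker be logit. If all the sets are tropically convex, the defenders have a pure Nash equilibrium for every $\lambda$ and all payoffs. If $V^1$ is not tropically convex, there are a basic opponent and payoffs for which they have none for all large $\lambda$.
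\end{theorem}

\subsection{Computation of NSE}
From now on each $V^i$ is a rational polytope, promised to be tropically convex. It is given by a list of schedules under clearance, or by linear inequalities in $v^i$. Let $L$ be the input length. It suffices to approximate an equilibrium.

\begin{lemma}\label{lem:round}
There is a polynomial $q$ such that an exact NSE can be computed in polynomial time from any rational $2^{-q(L)}$-NSE.
\end{lemma}

\subsubsection{Two Defenders}
Before normalization, the response in \eqref{eq:brouwer} decreases with the coverage of the others. With two defenders, the composition of the responses is therefore increasing, like the value iteration operator of a zero-sum stochastic game. This leads to an equivalence with \textit{simple stochastic games} \cite{condon}, the two-player reachability games on graphs with random moves.

\begin{theorem}\label{thm:two}
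For two defenders with tropically convex polytopes given by linear inequalities, finding an NSE is polynomial-time Turing equivalent to solving simple stochastic games. The same holds when each polytope is given by affinely independent schedules.
\end{theorem}

We know of no polynomial-time algorithm for simple stochastic games. A recent preprint \cite{openai} gives a deterministic quasipolynomial one, which Theorem~\ref{thm:two} transfers to these two-defender games. None of our proofs depends on it.

\subsubsection{Three or More Defenders}
A third defender allows odd cycles of responses, and monotonicity is lost.

\begin{theorem}\label{thm:three}
For any number of defenders with tropically convex polytopes, finding an NSE is in PPAD. It is PPAD-hard already for three defenders under clearance, each of whose schedules are the indicator vectors of a partition of the targets into sets of size at most three.
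\end{theorem}

The difficulty in proving hardness is that an NSE need not satisfy \eqref{eq:fixed}. A defender may waste resources as long as it cannot move the attack. Our reduction adds many targets on which the defenders have opposite preferences. In \textit{every} NSE, these limit each defender's waste to a constant multiple of the coverage of one target. Among many copies of a circuit, one must then be evaluated almost correctly.

\section{Conclusion}
With additive coverage and coverage independent payoffs, the tropically convex sets form the largest family of convex attainable sets that includes basic defenders and guarantees an NSE. Within it, two defenders described by inequalities are exactly as hard as simple stochastic games, and three are PPAD-complete. Our reduction to stochastic games does not cover arbitrary lists of schedules, whose hulls may have many facets. That case remains open, as does the characterization for coverage dependent payoffs or non-additive coverage.

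\section{Appendix}
Throughout, $R$ is a number with $V^i\subset[0,R]^T$ for all $i$.

\subsection{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
If $a\ge0$, the solutions of $v(k)\ge a\cdot v-\beta$ are closed under $\wedge$.

(i) It suffices to show that $v\wedge(v'+s\one)\in V$ for $v,v'\in V$ and $s\ge0$. This vector lies between $0$ and $v$, so it is in the down-closed set. Since $a\cdot\one\le1$, the vector $v'+s\one$ satisfies each added constraint, and hence so does the minimum.

(ii) With $m$ districts, $W$ consists of the vectors that have a constant value $w_D$ on each district $D$ and satisfy $w_D\ge\frac1m\sum_{D'}w_{D'}-\frac1m$. These conditions are preserved by $\wedge$.

(iii) Translations and positive scalings commute with $\wedge$. Basic defenders arise from the partition into singletons.

(iv) Let the schedules be $s$ and $s+d$. If $d$ takes at most two values, then up to constants $V$ is a point or a scaled translate of a two-district set. Otherwise let $\alpha$ be a value of $d$ that is neither its largest nor its smallest. The vector $d\wedge\alpha\one$ is not in the span of $d$ and $\one$. So $(s+d)\wedge(s+\alpha\one)\notin W$.

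(v) One direction is (ii). For the other, let $S\ne S'$ be schedules, viewed as sets. Tropical convexity gives $\one_{S\cap S'}+s\one\in V$ for some $s$. All points of $V$ have coordinate sum $|S|$, so $s>0$. All have entries at most $1$, so $S\cap S'=\emptyset$. Then $s\one\in V$, so the schedules cover every target.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:least}}
\begin{proof}
The set is nonempty, closed and bounded below, so some $w$ in it has the smallest coordinate sum. For any other member $w'$, the vector $w\wedge w'$ is also a member, and therefore equals $w$. Thus $w$ is least.

The map $P_i$ is increasing and satisfies $P_i(d+s\one)=P_i(d)+s\one$. Hence $s\one\le d-d'\le s'\one$ implies $s\one\le P_i(d)-P_i(d')\le s'\one$, which gives both bounds.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
Suppose $m_i(\mathbf v,t)>T\delta$, with the maximum attained at $x\in V^i$. Let $j$ minimize $x+v^{-i}$ among the targets $j\succ_i t$. Put $y'=x+s\one+v^{-i}$, with $s$ chosen so that $y'(j)=\delta(\pi_i(t)-1)$.

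For $k\succ_i t$ we have $y'(k)\ge y'(j)\ge\delta\pi_i(k)$. For $k\preceq_i t$ we have $y'(k)>y'(j)+T\delta\ge\delta\pi_i(k)$. So $x+s\one\ge\delta\pi_i-v^{-i}$.

Let $y=P_i(\delta\pi_i-v^{-i})+v^{-i}$. By the definition of $P_i$, we have $\delta\pi_i\le y\le y'$. Hence
\[
y(j)\le\delta\pi_i(t)-\delta\le y(t)-\delta .
\]
By \eqref{eq:fixed}, $\osc(\vt-y)<\delta$. So $\vt(j)<\vt(t)$, contradicting $t\in B(\vt)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
Take $w,w'\in W^1$ with $u=w\wedge w'\notin W^1$. Since $W^1$ is closed and convex, there are $c\ne0$ and $\delta>0$ with $c\cdot(x-u)\ge2\delta$ for all $x\in W^1$. Invariance of $W^1$ under constants gives $c\cdot\one=0$. So $G=\{j:c(j)>0\}$ and its complement $A$ are both nonempty. Rescale $c$ and $\delta$ so that $\sum_{j\in G}c(j)=1$.

Let $Q=\{x\in W^1:x\ge u\text{ on }A\}$, and let $\ell(j)=\min_{x\in Q}x(j)$ for $j\in G$. The minimum is attained because $Q$ is closed, $A\neq\emptyset$ and $\osc\le R$ on $Q$. Since $w,w'\in Q$, we have $\ell(j)\le u(j)$. As $c\le0$ on $A$, each $x\in Q$ satisfies $\sum_{j\in G}c(j)(x(j)-u(j))\ge2\delta$. Hence
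\begin{equation}\label{eq:surplus}
\text{every }x\in Q\text{ has }x(j_0)\ge\ell(j_0)+2\delta\text{ for some }j_0\in G.
\end{equation}
In particular $|G|\ge2$.

Let defender $2$ be basic, with $\kappa=(|G|-\frac12)\delta$ and
\[
b(k)=-u(k)\quad(k\in A),\qquad b(j)=-\ell(j)-\delta\quad(j\in G).
\]
Adding a constant makes $b$ nonnegative and changes nothing else. Defender $1$ ranks all of $G$ above all of $A$, and defender $2$ has the reverse order.

\textit{Against any $v^2=b+\kappa p$, defender $1$ can force the attack into $G$.} Some $j\in G$ has $\kappa p(j)\le\kappa/|G|\le\delta-\delta/(2T)$. Defender $1$ plays $x\in Q$ with $x(j)=\ell(j)$. Total coverage is then at most $-\delta/(2T)$ at $j$, and at least $0$ on $A$.

\textit{Against any $v^1$, defender $2$ can force the attack into $A$.} Take $x\equiv v^1$ with $\min_{k\in A}(x-u)(k)=0$. Then $x\in Q$. Let $j_0$ be as in \eqref{eq:surplus}, and let defender $2$ spread $\kappa$ evenly over $G\setminus\{j_0\}$. Each of these targets receives at least $\delta+\delta/(2T)$. Total coverage is then at least $\delta/(2T)$ on all of $G$, and equals $0$ somewhere in $A$.

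So in any profile $(\mathbf v,t)$, defender $1$ deviates if $t\in A$, and defender $2$ deviates if $t\in G$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logit}}
\begin{proof}
We use the exponential change of variables of \cite{yang}. Let $\xi$ have distribution function $1/(1+e^{-\lambda s})$, so that $\mathbb E\max(0,s-\xi)=\lambda^{-1}\log(1+e^{\lambda s})$. For $w,w'\in W^i$ it follows that, coordinatewise,
\[
-\lambda^{-1}\log\big(e^{-\lambda w}+e^{-\lambda w'}\big)=\mathbb E\big[w\wedge(w'+\xi\one)\big].
\]
The right side is in $W^i$, because $W^i$ is closed, convex and closed under $\wedge$. So $\{e^{-\lambda w}:w\in W^i\}$ is a convex cone. Its points of coordinate sum $1$ form a convex set $Z^i$, which is compact as a continuous image of $V^i$. In the variables $z^i\in Z^i$, the payoff of defender $i$ is
\[
\frac{\sum_ju^i(j)\prod_{i'}z^{i'}(j)}{\sum_j\prod_{i'}z^{i'}(j)}.
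\]
This is continuous. In $z^i$ it is a ratio of linear functions with positive denominator, and hence quasiconcave. Games with compact convex strategy sets and such payoffs have a pure Nash equilibrium \cite{debreu}.

For the converse, take the game in the proof of Theorem~\ref{thm:converse}, with $u^1=\one_G$ and $u^2=\one_A$. Payoffs sum to $1$. At any profile, each defender has a deviation worth at least $1-Te^{-\lambda\delta/(2T)}$, which exceeds $1/2$ for large $\lambda$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Let $(\mathbf v,t)$ be an $\eta$-NSE. For $j\succ_i t$ and $y\in\R^T$, put
\[
m_{ij}(y)=\max\big\{\tau: x\in V^i,\ \tau\le(x+y)(k)-(x+y)(j)\text{ for all }k\preceq_i t\big\}.
\]
Then $m_i(\mathbf v,t)=\max_{j\succ_i t}m_{ij}(v^{-i})$. The vector $y$ occurs only in the right-hand side of this linear program. So a basic optimal dual solution at $y=v^{-i}$ gives an affine function $A_{ij}$ with $A_{ij}\ge m_{ij}$ everywhere and $A_{ij}(v^{-i})=m_{ij}(v^{-i})$. Its encoding length is bounded by a polynomial in $L$, independently of $\mathbf v$ and $\eta$.

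Now minimize $\eta'\ge0$ over $\widehat v^i\in V^i$, subject to $A_{ij}(\widehat v^{-i})\le\eta'$ for all such $i,j$, and $\widehat v^{total}(t)\le\widehat v^{total}(k)+\eta'$ for all $k$. This linear program has length polynomial in $L$. So for a fixed polynomial $q$, its value is either $0$ or greater than $2^{-q(L)}$. The point $(\mathbf v,\eta)$ is feasible. If $\eta\le2^{-q(L)}$, the value is therefore $0$, and an optimal solution together with $t$ is an NSE.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
A \textit{discounted game} has a finite set $S$ of Max and Min states and a discount factor $\gamma\in(0,1)$. Each action $\alpha$ at a state $s$ has a reward $r_{s,\alpha}$ and a probability vector $q_{s,\alpha}$ on $S$. All data are rational and written in binary. The \textit{value} is the unique solution of
\[
f(s)=\opt_\alpha\big(r_{s,\alpha}+\gamma\,q_{s,\alpha}\cdot f\big)\qquad(s\in S),
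\]
where $\opt$ is $\max$ or $\min$ according to the type of $s$. It has polynomial encoding length. We use the known fact that computing $f$ is polynomial-time Turing equivalent to solving simple stochastic games, and remains so with two actions per state \cite{condon,andersson}.

Affinely independent schedules can be converted to inequalities in polynomial time. The theorem therefore follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. We first need a normal form.

\begin{lemma}\label{lem:normal}
From inequalities for a tropically convex polytope $V$, one can compute in polynomial time a description of $W=V+\R\one$ by inequalities $w(k)\ge p\cdot w-\beta$, where each $p$ is a probability vector.
\end{lemma}
\begin{proof}
One Fourier--Motzkin step gives inequalities for $W$. Let $E$ be the linear space parallel to its affine hull. Taking minima near a relative interior point of $W$ shows that $E$ is closed under $\wedge$.

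Call two targets equivalent if every vector of $E$ agrees on them. A generic $d\in E$ takes different values on different classes. The vectors $d\wedge\alpha\one$ and $\one$ lie in $E$ and span all vectors that are constant on classes. So the affine hull is defined by equations $w(j)-w(k)=\text{const}$, each of which is two inequalities of the required form.

Keeping one coordinate per class gives a full-dimensional polyhedron that is closed under $\wedge$ and under adding constants. Let $c\cdot w\ge\beta$ define a facet, so that $c\cdot\one=0$. Suppose $c(j),c(k)>0$ with $j\ne k$, and let $w$ be in the relative interior of the facet. For small $\epsilon>0$, both points $w\pm\epsilon(c(k)e_j-c(j)e_k)$ are in the facet, where $e_j,e_k$ are unit vectors. But their minimum violates the inequality. So $c$ has exactly one positive entry, and dividing by it gives the required form. The affine hull and the facets are found by linear programming.\qed
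\end{proof}

\begin{lemma}\label{lem:upper}
For two tropically convex polytopes given by inequalities, finding an NSE reduces in polynomial time to computing the value of a discounted game.
\end{lemma}
\begin{proof}
Set $\delta=2^{-q(L)}/T$, and let $\epsilon\in(0,\frac12)$ be chosen below. Let $I^i_k$ be the set of pairs $(p,\beta)$ for coordinate $k$ in the normal form of $W^i$. Define
\[
\Phi_i(x,d)(k)=\max\Big\{d(k),\ \max_{(p,\beta)\in I^i_k}\big[(1-\epsilon)(p\cdot x-\beta)+\epsilon d(k)\big]\Big\},
\]
and consider the system
\[
x^i=\Phi_i(x^i,d^i),\qquad d^i=\delta\pi_i-(1-\epsilon)x^{3-i}\qquad(i=1,2).
\]
Take $x^1$ and $-x^2$ as the unknowns. Each entry of $x^1$ is a maximum, and each entry of $-x^2$ a minimum, of affine functions of them. The coefficients of each function are nonnegative and sum to at most $1-\epsilon^2$. These are the value equations of a game with discount $1-\epsilon^2$, after sending any missing probability to an absorbing state of reward $0$. Solve this game, and compute $w^i=P_i(d^i)$ by linear programming.

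We show that $x^i$ is close to $w^i$. The map $\Phi_i(\cdot,d^i)$ is an increasing contraction, and $\Phi_i(w^i,d^i)\le w^i$. Hence
\[
d^i\le x^i\le w^i\le\big(\max_kd^i(k)+R\big)\one .
\]
For $(p,\beta)\in I^i_k$, the equation for $x^i(k)$ then gives
\[
p\cdot x^i-\beta-x^i(k)\le\tfrac{\epsilon}{1-\epsilon}\big(x^i(k)-d^i(k)\big)\le2\epsilon\big(\osc(d^i)+R\big).
\]
By Hoffman's bound \cite[Theorem 10.5]{schrijver}, there is $H\le2^{\mathrm{poly}(L)}$ such that a point violating each inequality of $W^i$ by at most $\zeta$ is within $\ell_\infty$-distance $H\zeta$ of $W^i$. Shifting such a nearby point up by $H\zeta$ gives a member of $W^i$ between $x^i$ and $x^i+2H\zeta\one$. That member dominates $d^i$, and hence $w^i$. Therefore
\begin{equation}\label{eq:close}
\osc(w^i-x^i)\le4H\epsilon\big(\osc(d^i)+R\big).
\end{equation}

Assume $4H\epsilon\le\frac12$, and put $X=\max_i\osc(x^i)$. Since $\osc(d^i)\le1+X$ and $\osc(w^i)\le R$, inequality \eqref{eq:close} gives $X\le R+\frac12(1+X+R)$. So $X\le3R+1$. Choose $v^i\in V^i$ with $v^i\equiv w^i$. By Lemma~\ref{lem:least},
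\begin{align*}
\osc\big(v^i-P_i(\delta\pi_i-v^{3-i})\big)&\le\osc\big(w^{3-i}-(1-\epsilon)x^{3-i}\big)\\
&\le4H\epsilon(4R+2)+\epsilon(3R+1).
\end{align*}
This is less than $\delta$ for some $\epsilon=2^{-\mathrm{poly}(L)}$. Lemmas~\ref{lem:tilt} and~\ref{lem:round} now give an NSE.\qed
\end{proof}

\begin{lemma}\label{lem:lower}
The value of a discounted game with two actions per state can be computed in polynomial time with an NSE oracle for two tropically convex defenders, each having $T$ affinely independent schedules.
\end{lemma}
\begin{proof}
By binary search, it suffices to compare $f(s_0)/2$ with a rational $\theta$, for a given state $s_0$. We can exclude equality by giving $\theta$ a large enough denominator. Add an absorbing state of reward $0$ whose type is opposite to that of $s_0$. Let $\mu$ be uniform on this state and $s_0$. For $g\in\R^S$, put
\[
Q_{s,\alpha}(g)=r_{s,\alpha}+\gamma\,q_{s,\alpha}\cdot g+(1-\gamma)(\mu\cdot g-\theta).
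\]
The coefficients of $g$ are nonnegative and sum to $1$, and
\begin{equation}\label{eq:sign}
\opt_\alpha Q_{s,\alpha}(f)=f(s)+(1-\gamma)\big(f(s_0)/2-\theta\big)\qquad(s\in S).
\end{equation}

\textit{The game.} There are two targets $a_s,b_s$ for each state. For a vector $x$ on the targets, write $x_a=(x(a_s))_s$ and $x_b=(x(b_s))_s$, and let $\avg(x)$ be the mean of its entries. For a large number $M$, let $W^1$ consist of the $x$ with
\[
\begin{array}{lll}
x(a_s)\ge Q_{s,1}(x_a),\quad&x(b_s)\ge x(a_s)&\text{for Max states }s,\\
x(b_s)\ge Q_{s,1}(x_a),&x(a_s)\ge\avg(x)-M\quad&\text{for Min states }s.
\end{array}
\]
Let $W^2$ consist of the vectors $-z$ with
\[
\begin{array}{lll}
z(b_s)\le Q_{s,2}(z_b),\quad&z(a_s)\le z(b_s)&\text{for Min states }s,\\
z(a_s)\le Q_{s,2}(z_b),&z(b_s)\le\avg(z)+M\quad&\text{for Max states }s.
\end{array}
\]
Defender $1$ ranks all $b$-targets above all $a$-targets, and defender $2$ has the reverse order. The defenders exchange roles if we swap Max with Min, $a$ with $b$, and action $1$ with action $2$, and negate the rewards and $\theta$.

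\textit{The schedules.} The first system reads $x\ge\Pi x+\rho$ for a stochastic matrix $\Pi$. So $W^1$ is closed under $\wedge$ and under adding constants. Let $s$ be the Min state in the support of $\mu$. Every target reaches $a_s$ under $\Pi$, and the row of $a_s$ is positive. Thus $\Pi$ is irreducible, with a stationary distribution $\nu>0$ that does not depend on $M$.

The map $x\mapsto x-\Pi x-\rho$ identifies $W^1$, up to constants, with
\[
\{\sigma\ge0:\nu\cdot\sigma=-\nu\cdot\rho\}.
\]
For large $M$ of polynomial length, $\nu\cdot\rho<0$, so this is a simplex with $T$ vertices. Nonnegative preimages of the vertices serve as schedules. They are found by solving linear systems. The same holds for $W^2$. We also take $M\ge4\max|r_{s,\alpha}|/(1-\gamma)+2|\theta|$, which is at least twice every $|f(s)|$ and every $|Q_{s,\alpha}(f)|$.

\textit{Correctness.} Suppose $f(s_0)/2<\theta$. By \eqref{eq:sign}, $\opt_\alpha Q_{s,\alpha}(f)<f(s)$ for all $s$. Define $x$ by $x_a=f$, with $x(b_s)=f(s)$ at Max states and $x(b_s)=Q_{s,1}(f)$ at Min states. Then $x\in W^1$. Take any $-z\in W^2$, shifted so that $\min_s(x-z)(b_s)=0$.

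We claim that $z_b\le f$. Otherwise let $\Delta=\max_s(z(b_s)-f(s))>0$ be attained at $s$. Since $z(b_s)\le x(b_s)$, the state $s$ is a Min state. But then
\[
z(b_s)\le\min\{Q_{s,1}(f),\,Q_{s,2}(f)+\Delta\}<f(s)+\Delta,
\]
a contradiction.

At a Max state we now have $z(a_s)\le Q_{s,2}(f)<f(s)$. At a Min state we have $z(a_s)\le z(b_s)\le\min_\alpha Q_{s,\alpha}(f)<f(s)$. So the total coverage $x-z$ is positive on all $a$-targets and zero on some $b$-target. Defender $1$ can thus force a $b$-target against every strategy, and every NSE attacks a $b$-target.

By symmetry, every NSE attacks an $a$-target if $f(s_0)/2>\theta$. One NSE therefore decides the comparison.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
\subsubsection{Membership}
Set $\delta=2^{-q(L)}/T$. The map $F$ of \eqref{eq:brouwer} is computable by linear programming and is $2n$-Lipschitz in $\ell_\infty$. For such a map on a cube, finding $\mathbf x$ with $\|F(\mathbf x)-\mathbf x\|_\infty\le\epsilon$ is in PPAD, with $\epsilon$ written in binary \cite{etessami}. Take $\epsilon=\delta/(2n)$, and choose $v^i\in V^i$ with $v^i\equiv F_i(\mathbf x)$. By Lemma~\ref{lem:least}, the left side of \eqref{eq:fixed} is at most $\osc(v^{-i}-x^{-i})\le2(n-1)\epsilon<\delta$. Lemmas~\ref{lem:tilt} and~\ref{lem:round} give an NSE.

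\subsubsection{Hardness}
A \textit{NOR system} is a set $U$ of nodes, each with a list $\mathrm{in}(u)$ of one or two input nodes. An \textit{$\epsilon$-solution} is a vector $\xi\in\R^U_+$ with
\[
\Big|\xi_u-\max\Big(0,\,1-\sum_{a\in\mathrm{in}(u)}\xi_a\Big)\Big|\le\epsilon\qquad(u\in U).
\]

\begin{lemma}\label{lem:nor}
Finding an $\epsilon$-solution is PPAD-hard for some $\epsilon=1/\mathrm{poly}(|U|)$, even if
(a) the nodes come with three colors, and each node and its inputs have pairwise different colors;
(b) the inputs of a two-input node are one-input nodes; and
(c) each node is an input of at most two nodes.
\end{lemma}
\begin{proof}
In \textsc{Pure-Circuit}, each variable is the output of exactly one gate and takes a value in $\{0,1,\bot\}$. A NOR gate must output $1$ if both inputs are $0$, and $0$ if either input is $1$. A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must copy the input if it is a bit. Finding a valid assignment is PPAD-complete \cite[Theorem 2.1]{pure}.

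Truncating an $\epsilon$-solution at $1$ leaves an $\epsilon$-solution, so assume that values lie in $[0,1]$. Nodes compute $1-x$ and $g(x,y)=\max(0,1-x-y)$. From these we obtain
\[
g_+(x)=1-g(x,x)=\min(1,2x),\qquad g_-(x)=g(1-x,1-x)=\max(0,2x-1).
\]
The function $\varphi=g_-\circ g_+$ is $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. The function $\psi=g_+\circ g_-$ is $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. Implement PURIFY by $(\varphi(x),\psi(x))$ and NOR by $\psi(g(x,y))$. Read $[0,\frac18]$ as $0$, $[\frac78,1]$ as $1$, and other values as $\bot$. All gates are satisfied if these functions are computed within $\frac18$.

To obtain (c), distribute each value along a chain of double negations. Give all nodes built so far color $1$. Then insert two negations into every edge. In the direction of the edge, color them $3,2$ on a node's first incoming edge and $2,3$ on its second. This gives (a) and (b). Errors add along chains of negations, and each gate uses a constant number of two-input nodes. So an inverse polynomial $\epsilon$ suffices.\qed
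\end{proof}

\textit{The game.} Take $K=\lceil400/\epsilon\rceil$ disjoint copies of such a system, with $N\ge12$ nodes in total. The targets are these nodes and $9N+1$ \textit{fillers}, so $T\le11N$.

For each node $u$ of color $i$, defender $i$ has a district $D_u$, consisting of $u$ and the nodes that have $u$ as an input. These districts are disjoint by (a), and have size at most three by (c). Every remaining target is a singleton district of defender $i$.

Defender $i$ most prefers an attack on nodes of the other colors, then on fillers, and least on nodes of color $i$. Defenders $1$ and $3$ order the fillers in the same way, and defender $2$ in the reverse way. The remaining comparisons are arbitrary.

Fix any NSE $(\mathbf v,t)$. Let $x^i_D$ be the mass that defender $i$ puts on district $D$, so that $\sum_Dx^i_D=1$.

\medskip\noindent\textit{Step 1: $t$ is a filler.}
Suppose $t$ is a node of color $i$. Let defender $i$ spread its resource evenly over its districts $D_u$. Each node of color $i$ then has coverage at least $1/N$. The fillers have combined coverage at most $2$, so one has less than $1/N$. No node of color $i$ is a best response, and the deviation is profitable.

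\medskip
Call a target $k$ \textit{bad for $i$} if $k\preceq_i t$. By Step 1, each district of $i$ contains at most one bad target. Define the \textit{requirement} of $D$ at level $\ell$ by
\[
r^i_D(\ell)=\begin{cases}\max\big(0,\ell-v^{-i}(k)\big)&\text{if }D\text{ contains a bad target }k,\\0&\text{otherwise.}\end{cases}
\]
Let $h=\min_{j\ne t}\vt(j)$. Averaging over the fillers gives $h\le1/(3N)$. For $D\ne\{t\}$, the \textit{excess} $e^i_D=x^i_D-r^i_D(h)$ is nonnegative. Let $E_i$ be the sum of the excesses of defender $i$.

Call $j$ a \textit{witness for $i$} if $j\succ_i t$ and any bad target $k$ in the same district of $i$ has $\vt(k)>\vt(j)$. Its \textit{level} is $\vt(j)$, which is at least $h$. Every filler $j\succ_i t$ is a witness for $i$.

\medskip\noindent\textit{Step 2: if $i$ has a witness $j$ of level $\ell$, then $\sum_Dr^i_D(\ell)\ge1$.}
Otherwise take $\tau>0$ with $\sum_D(r^i_D(\ell)+\tau)\le1$. Let defender $i$ put $r^i_D(\ell)+\tau$ on each district, except that the district of $j$ gets the smaller of this amount and its present mass. The remainder goes to $\{t\}$. Then $j$ has coverage at most $\ell$, and every bad target has more than $\ell$. This deviation is profitable.

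\medskip\noindent\textit{Step 3: some defender has a witness of level $h$.}
Take $j\ne t$ with $\vt(j)=h$.
\begin{itemize}
\item If $j$ is a filler, it is a witness for defender $1$ or $2$.
\item If $j$ has one input, consider the color used by neither $j$ nor its input. That defender has $\{j\}$ as a district, so $j$ is a witness for it.
\item If $j$ has two inputs, let $a$ be one of them. If $\vt(a)>h$, then $j$ is a witness for the defender with the color of $a$. Otherwise $\vt(a)=h$, and by (b) the previous case applies to $a$.
\end{itemize}
Step 2 now gives $1\le Th$, so $h>0$.

\medskip\noindent\textit{Step 4: $E_i\le133h$ for all $i$.}
Suppose $i$ has a witness of level at most $h+ch/N$, and put $c'=1+11c$. Requirements are $1$-Lipschitz in the level, there are at most $11N$ districts, and $r^i_{\{t\}}(h)\le h$. So Step 2 gives
\begin{equation}\label{eq:tight}
\sum_{D\ne\{t\}}r^i_D(h)\ge1-c'h,\qquad\text{and hence}\qquad E_i\le c'h .
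\end{equation}

Suppose also that $c'\le N$. Each term of the sum is at most $h$, so at least $1/h-c'\ge2N$ terms are positive. At least $N$ of them belong to fillers $k\prec_i t$. For these, $\vt(k)-h=e^i_{\{k\}}$. One of them therefore has $\vt(k)\le h+c'h/N$. It is a witness for every defender whose order on fillers is opposite to that of $i$.

The defenders form two camps, $\{1,3\}$ and $\{2\}$. By Step 3, some defender has a witness with $c=0$. Every defender in the other camp then has one with $c=1$. In turn, every defender in the first camp has one with $c=12$. Now \eqref{eq:tight} gives $E_i\le133h$ for all three defenders.

\medskip\noindent\textit{Step 5: decoding.}
Each district that contains a node lies within one copy of the system. By Step 4, in some copy the excesses of all three defenders sum to at most $400h/K\le\epsilon h$. For each node $u$ of this copy, put $\xi_u=x^i_{D_u}/h$, where $i$ is the color of $u$. Then
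\[
h\xi_u=\max\big(0,h-v^{-i}(u)\big)+e^i_{D_u},\qquad v^{-i}(u)=h\sum_{a\in\mathrm{in}(u)}\xi_a+e'.
\]
Here $e'=0$ if $u$ has two inputs. Otherwise $e'$ is the mass that the defender of the remaining color puts on $\{u\}$. That mass is all excess, since $u$ is not bad for that defender. The equation of $u$ thus holds within $(e^i_{D_u}+e')/h\le\epsilon$.

So $\xi$ is an $\epsilon$-solution, and it is computable from the NSE in polynomial time. With Lemma~\ref{lem:nor}, this proves the theorem.\qed

\end{document}
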